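# A Short Proof of Coverage for iLOCO Minipatch Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals for feature interactions help separate real structure in a fitted model from noise. Little, Zheng and Allen construct such intervals from a single minipatch ensemble and prove that their coverage is asymptotically exact. Their proof draws on concentration bounds for random ensembles, the limit theory of cross-validation, and a separate theorem on variance estimation. We give a short proof by second moments, whose only nontrivial outside inputs are the Efron–Stein inequality and Lindeberg's central limit theorem. One approximation of the vector of scores controls both the center and the width of the interval. The proof also shows that the third-moment assumption and the logarithmic factor in the number of minipatches can be dropped. Changing one estimate extends the result to much larger minipatches.

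## 1 Introduction

Predictive models often owe their accuracy to features that act jointly, and a reported interaction is of little use without a measure of its uncertainty. The interaction Leave-One-Covariate-Out (iLOCO) metric of Little, Zheng and Allen [11] compares the cost of removing two features separately with the cost of removing them together. Their iLOCO-MP procedure estimates it from models trained on *minipatches*, which are random subsets of the observations and features. Every observation serves in both training and evaluation, so the resulting scores are dependent.

The main theorem of [11], Theorem 2 there, says that the ordinary normal interval built from these scores nevertheless has the correct limiting coverage. We prove this theorem directly from the definitions.

### 1.1 Related Works

LOCO inference originates with Lei et al. [10], and its minipatch form is due to Gan, Zheng and Allen [7]. The proof in [11] splits each score into an independent term and three errors, and controls each error by adapting a section of the appendix of [7]. The third error requires the loss-stability theory of Bayle et al. [1]. Consistency of the variance estimate is adapted from a further theorem of [7], with a third-moment assumption supplying uniform integrability. Lei [9] gives a recent account of the underlying cross-validation theory. Cheng and Zheng [4] treat adaptively sampled minipatches through a leave-two-out analysis.

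We keep essentially the decomposition of [7, 11] and borrow two further ideas. The first is that subsampling stabilizes an ensemble, as in Elisseeff, Evgeniou and Pontil [5]. The second is the covariance identity (9) below, which comes from Feldman and Vondrák [6] and Bousquet, Klochkov and Zhivotovskiy [3, Section 5]. Related second-moment bounds for cross-validation appear in [8] and [1, Theorem 2]. Our extension to larger minipatches uses the bagging inequality of Soloff, Barber and Willett [12, 13]. We prove each of these facts in the form needed.

### 1.2 Contributions

Our proof removes four parts of the existing argument.

1. **The separate variance analysis.** We show that the score vector is close in Euclidean norm to an i.i.d. vector. Consistency of the variance estimate then follows from the triangle inequality.
2. **The moment and uniform integrability arguments.** The other assumptions already bound each independent term by a vanishing fraction of the standard deviation of their sum.
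3. **The concentration bounds.** The error from using finitely many minipatches is controlled by the variance of a sample mean.
4. **The replacement samples and cross-validation limit theory.** One deterministic inequality for deleting an observation handles all of the dependence on the training data.

## 2 iLOCO

### 2.1 Review: The Minipatch Target

Let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d. with law $P$, where $X_i$ has $M$ features. For a function $g$, which may depend on the data, write $Pg=\int g(z)\,dP(z)$. All functions are assumed measurable.

A minipatch is a pair $(I,F)$ with $I\subset[N]$, $|I|=n\ge1$, and $F\subset[M]$, $|F|=m$. A base learner trained on these observations and features returns an $\mathbb R^d$-valued predictor $\hat f_{I,F}$. Fix two features $j\ne k$. We take $m\le M-2$, without which the target is undefined.

Say that $(I,F)$ *avoids* $(A,T)$ if $I\cap A=\emptyset$ and $F\cap T=\emptyset$. Let $f_A^T$ be the average of $\hat f_{I,F}$ over all minipatches that avoid $(A,T)$. The interaction score at $z=(x,y)$, with the observations in $A$ deleted, is

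$$
h_A(z)=\sum_{T\subseteq\{j,k\}}(-1)^{|T|+1}\,\mathrm{Error}\big(y,f_A^T(x)\big).
$$

We abbreviate $h_\emptyset$, $h_{\{i\}}$, $h_{\{i,l\}}$ to $h$, $h_i$, $h_{il}$. Define

$$
\theta=Ph,\qquad \bar h(z)=\mathbb E\,h(z),\qquad \sigma^2=\operatorname{Var}\bar h(Z_1),
$$

where the expectation in $\bar h$ is over the training data. The random variable $\theta$ is the target $\mathrm{iLOCO}^{\mathrm{MP}}_{j,k}$ of [11], and $\sigma$ is their $\sigma^{\mathrm{MP}}_{j,k}$. As there, $\sigma>0$.

### 2.2 Estimation via Minipatches

Draw $B$ minipatches uniformly, independently of each other and of the data. Let $\hat f_i^T$ be the average prediction at $X_i$ among the draws that avoid $(\{i\},T)$. If there is no such draw, any value may be used. The scores are

$$
\hat h_i=\sum_{T\subseteq\{j,k\}}(-1)^{|T|+1}\,\mathrm{Error}\big(Y_i,\hat f_i^T\big).
$$

With $\hat\theta=\frac1N\sum_i\hat h_i$ and $\hat\sigma^2=\frac1{N-1}\sum_i(\hat h_i-\hat\theta)^2$, the iLOCO-MP interval is

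$$
\mathbb C=\Big[\hat\theta-\frac{z_{\alpha/2}\hat\sigma}{\sqrt N},\ \hat\theta+\frac{z_{\alpha/2}\hat\sigma}{\sqrt N}\Big],
$$

where $z_{\alpha/2}$ is the upper $\alpha/2$ standard normal quantile.

## 3 Distribution-Free Inference for iLOCO

### 3.1 Inference via Minipatches

All limits are as $N\to\infty$. Everything except the constants $\alpha$ and $\gamma$ may vary with $N$, including $P$, $M$ and the base learner. We write $a\gg b$ for $b/a\to0$.

**Assumption 1.** For all $y,u,v$, we have $|\mathrm{Error}(y,u)-\mathrm{Error}(y,v)|\le L\|u-v\|_2$.

**Assumption 2.** For every $x$ and any two minipatches, $\|\hat f_{I,F}(x)-\hat f_{I',F'}(x)\|_2\le D$.

**Assumption 3.** There is a constant $\gamma<1$ with $\frac mM,\frac nN\le\gamma$, and $n=o\big(\frac{\sigma\sqrt N}{LD}\big)$.

**Assumption 4.** $B\gg L^2D^2N/\sigma^2$.

The first three assumptions are those of [11]. The fourth is weaker than their requirement $B\gg(L^2D^2N/\sigma^2+1)\log N$, and we omit their third-moment condition. The following statement therefore contains their theorem.

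**Theorem 1 (Coverage of iLOCO-MP).** *Under Assumptions 1–4, $\mathbb P(\theta\in\mathbb C)\to1-\alpha$.*

Appendix A gives the whole proof.

### 3.2 Extension to Larger Minipatches

When $\sigma$ has the same order as $LD$, Assumption 3 asks for $n=o(\sqrt N)$. In that case $n=o(N)$ is enough.

**Theorem 2 (Larger minipatches).** *Theorem 1 remains true if the last condition of Assumption 3 is weakened to $n=o\big(\frac{\sigma^2N}{L^2D^2}\big)$.*

The one additional estimate is in Appendix B. It is not used for Theorem 1.

## 4 Discussion

The validity of iLOCO-MP rests on the observation that deleting one data point barely moves the ensemble. As a result, the scores differ from i.i.d. variables by errors whose sum and Euclidean norm are both $o_P(\sigma\sqrt N)$. Coverage depends on the centered scores only through their sum and their norm, so nothing more is needed.

Neither theorem covers minipatches containing a fixed fraction of the observations, which are used in the experiments of [11] but lie outside its theorem as well. The case where $\sigma$ is of order $LD/\sqrt N$ or smaller is also excluded. Both regimes call for further assumptions or a modified interval.

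## Appendix A: Inference Theory for iLOCO-MP

We use two textbook results.

- **Efron–Stein** [2, Theorem 3.1]. Let $V,V_1,\dots,V_N$ be square-integrable functions of independent $Z_1,\dots,Z_N$, where $V_l$ does not involve $Z_l$. Then $\operatorname{Var}V\le\sum_l\mathbb E(V-V_l)^2$.
- **Lindeberg, bounded case.** For each $N$, let $\xi_1,\dots,\xi_N$ be i.i.d. with mean zero and variance $\sigma^2$, and bounded in absolute value by a constant that is $o(\sigma\sqrt N)$. Then $\sum_i\xi_i/(\sigma\sqrt N)\overset{d}{\to}\mathcal N(0,1)$.

**Proof of Theorem 1.** Take $N$ large enough that $n\le N-2$. Any two averages of minipatch predictions at the same point are within $D$ of each other. Pairing the positive and negative terms of $h_A$ gives

$$
|h_A|\le2LD,\qquad\text{and hence}\qquad|\bar h|\le2LD,\quad\sigma\le2LD. \tag{1}
$$

Now let $|A|\le1$ and $l\notin A$. A fraction $q=n/(N-|A|)$ of the minipatches avoiding $(A,T)$ contain observation $l$. Discarding them moves the average by at most $qD$, so $|h_A-h_{A\cup\{l\}}|\le4LDq$. Thus, at every $z$,

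$$
\sum_{l\notin A}\big(h_A-h_{A\cup\{l\}}\big)^2\le\delta^2\qquad(|A|\le1), \tag{2}
$$

with $\delta=4LDn/\sqrt{N-1}$. Since $n\ge1$, Assumption 3 gives

$$
\delta=o(\sigma),\qquad LD=o(\sigma\sqrt N). \tag{3}
$$

Write $C_ig=g(Z_i)-Pg$, and decompose the centered scores as

$$
w_i:=\hat h_i-\theta=\underbrace{C_i\bar h}_{\xi_i}+\underbrace{\hat h_i-h_i(Z_i)}_{\varepsilon_i}+\underbrace{P(h_i-h)}_{\eta_i}+\underbrace{C_i(h_i-\bar h)}_{R_i}.
$$

We regard $w,\xi,\varepsilon,\eta,R$ as vectors in $\mathbb R^N$.

**Bounding $\varepsilon$.** Since $M-m\ge2$, a random minipatch avoids $(\{i\},T)$ with probability

$$
\pi\ge\Big(1-\frac nN\Big)\frac{(M-m)(M-m-1)}{M(M-1)}\ge p:=\frac{(1-\gamma)^3}2 .
$$

The number $K$ of draws that do so is binomial, and therefore

$$
\mathbb P(K=0)\le\mathbb E\frac1{K+1}=\frac{1-(1-\pi)^{B+1}}{(B+1)\pi}\le\frac1{pB}.
$$

By (1) and Assumption 4, $B\gg N$. So with probability tending to one, none of the $4N$ averages $\hat f_i^T$ is empty. The convention for empty averages therefore does not affect the limiting coverage, and we set $\hat f_i^T=f_{\{i\}}^T(X_i)$ when $K=0$.

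Given the data and a value $K\ge1$, the vector $\hat f_i^T$ is an average of $K$ independent vectors. Each has mean $f^T_{\{i\}}(X_i)$ and lies within $D$ of it. The conditional mean squared error is thus at most $D^2/K\le2D^2/(K+1)$, and the unconditional one is at most $2D^2/(pB)$. Applying Assumption 1 to the four terms of each $\varepsilon_i$ gives

$$
\mathbb E\|\varepsilon\|_2^2\le\frac{32L^2D^2N}{pB}=o(\sigma^2). \tag{4}
$$

**Bounding $\eta$.** Jensen's inequality and (2) give

$$
\|\eta\|_2^2\le P\Big[\sum_i(h_i-h)^2\Big]\le\delta^2=o(\sigma^2). \tag{5}
$$

**Bounding $R$.** If a bounded function $g$ depends on the data only through $Z_{-i}=(Z_l)_{l\ne i}$, then independence gives

$$
\mathbb E[C_ig\mid Z_{-i}]=0,\qquad\mathbb E(C_ig)^2\le\mathbb E\,P(g^2). \tag{6}
$$

For each $z$, Efron–Stein and (2) give

$$
\mathbb E\big(h(z)-\bar h(z)\big)^2\le\sum_l\mathbb E\big(h(z)-h_l(z)\big)^2\le\delta^2. \tag{7}
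$$

Also $|h_i-h|\le\delta$ by (2), so $\mathbb E(h_i(z)-\bar h(z))^2\le4\delta^2$. Integrating over $z$ and using (6),

$$
\mathbb E\|R\|_2^2\le4N\delta^2. \tag{8}
$$

For $i\ne l$, put $U_{il}=C_i(h_i-h_{il})$. The difference $R_i-U_{il}=C_i(h_{il}-\bar h)$ does not involve $Z_l$, so by (6) it is orthogonal to $R_l$. Likewise $R_l-U_{li}$ does not involve $Z_i$, so it is orthogonal to $U_{il}$. Hence

$$
\mathbb E[R_iR_l]=\mathbb E[U_{il}R_l]=\mathbb E[U_{il}U_{li}]\le\tfrac12\mathbb E\big[U_{il}^2+U_{li}^2\big]. \tag{9}
$$

By (6), and (2) with $A=\{i\}$, we have $\sum_{l\ne i}\mathbb EU_{il}^2\le\delta^2$. Summing (9) over $i\ne l$ and adding (8) gives

$$
\mathbb E\Big(\sum_iR_i\Big)^2\le5N\delta^2. \tag{10}
$$

**Coverage.** By Cauchy–Schwarz, $|\sum_i(\varepsilon_i+\eta_i)|\le\sqrt N\,\|\varepsilon+\eta\|_2$. Since $\delta=o(\sigma)$, the bounds (4), (5), (8) and (10), with Markov's inequality, yield

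$$
\sum_iw_i-\sum_i\xi_i=o_P(\sigma\sqrt N),\qquad\|w-\xi\|_2=o_P(\sigma\sqrt N). \tag{11}
$$

The $\xi_i$ are i.i.d. with mean zero and variance $\sigma^2$. By (1) and (3), $|\xi_i|\le4LD=o(\sigma\sqrt N)$, so Lindeberg's theorem applies. The same bound shows that $\|\xi\|_2^2/(N\sigma^2)$, whose mean is one, has variance at most $16L^2D^2/(N\sigma^2)\to0$. By (11) and the triangle inequality, both limits pass to $w$:

$$
\frac{\sum_iw_i}{\sigma\sqrt N}\overset d\to\mathcal N(0,1),\qquad\frac{\|w\|_2}{\sigma\sqrt N}\overset p\to1.
$$

Finally, $(N-1)\hat\sigma^2=\|w\|_2^2-\frac1N(\sum_iw_i)^2$, so $\hat\sigma/\sigma\overset p\to1$. The event $\theta\in\mathbb C$ is the event $|\sum_iw_i|\le z_{\alpha/2}\hat\sigma\sqrt N$, and its probability tends to $1-\alpha$ by Slutsky's theorem. $\square$

## Appendix B: Inference Theory for Larger Minipatches

**Proof of Theorem 2.** Appendix A uses the last condition of Assumption 3 only to obtain (3). The weaker condition still gives $LD=o(\sigma\sqrt N)$, because $n\ge1$. It therefore suffices to prove (2) with $\delta^2=O(L^2D^2n/N)$. This follows from [13, Theorem 6], and we include a derivation with a looser constant.

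Fix the data, $x$, $T$, and $A$ with $|A|\le1$, and let $q=n/(N-|A|)$. Expectations below are over a uniform minipatch $(I,F)$ avoiding $(A,T)$. The vector $W=\hat f_{I,F}(x)-f_A^T(x)$ has mean zero and norm at most $D$. For $l\notin A$, put

$$
v_l=f_A^T(x)-f_{A\cup\{l\}}^T(x)=-\mathbb E[W\mid l\notin I]=\frac{\mathbb E[W\,\mathbb I(l\in I)]}{1-q}.
$$

Since $|I|=n$ is constant, $\sum_lv_l=0$. Let $Q=\sum_l\|v_l\|_2^2$, and let $q'$ be the probability that $I$ contains two given distinct indices outside $A$. Then

$$
\mathbb E\Big\|\sum_{l\in I}v_l\Big\|_2^2=(q-q')Q+q'\Big\|\sum_lv_l\Big\|_2^2\le qQ.
$$

By Cauchy–Schwarz,

$$
(1-q)Q=\mathbb E\Big\langle W,\sum_{l\in I}v_l\Big\rangle\le D\sqrt{qQ},
$$

so $Q\le D^2q/(1-q)^2$. By Assumption 1, applied to the four choices of $T$, the left side of (2) is at most $16L^2D^2q/(1-q)^2$. This is $O(L^2D^2n/N)$ because $q\le n/(N-1)$ and $n/N\le\gamma<1$. $\square$
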